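# A Rescaled Perceptron Algorithm with the Fewest Possible Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm that accesses a convex cone in $\mathbb{R}^m$ through a separation oracle should either find a point in the cone or exhibit cuts proving that its width is at most $\epsilon$. The perceptron algorithm can do this in $\mathcal{O}(1/\epsilon^2)$ oracle calls while holding $m+1$ cuts at a time. Volumetric cutting plane methods have logarithmic dependence on $1/\epsilon$, but hold a large multiple of $m$ cuts.

We determine exactly how many cuts are needed for logarithmic dependence when $m\ge2$, the oracle may return any violated cut, and the final certificate must consist of cuts still held. The answer is $2m-1$. We give a deterministic rescaled perceptron algorithm that holds $2m-1$ cuts and makes $\mathcal{O}(m^4\log(m/\epsilon))$ calls. With one cut fewer, an adaptive oracle forces every algorithm to make $\Omega(1/\epsilon)$ calls. The same threshold separates polynomial time from PLS-completeness in a Carathéodory problem for succinctly described graphs. We also obtain a deterministic polynomial-time algorithm for the colorful Steinitz theorem with the optimal number of colors, and for its matroid version.

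## 1 Introduction

Consider the conic feasibility problem

$$y\in F, \tag{1}$$

where $F\subseteq\mathbb{R}^m$ is an open convex cone, possibly empty. Given $y\neq0$, a *separation oracle* for $F$ either accepts $y$ as a point of $F$ or returns a *cut*. This is a non-zero vector $a$ such that $\langle a,y\rangle\le0$ and $\langle a,v\rangle>0$ for all $v\in F$. The width $\tau_F$ is the supremum of the radii of balls in $F$ centered at unit vectors, with $\tau_\emptyset=0$.

The perceptron algorithm solves (1) in $\mathcal{O}(1/\tau_F^2)$ calls [17]. Rescaling makes the dependence on $\tau_F$ logarithmic [4, 5, 7]. Peña and Soheili [18] achieved this deterministically with $\mathcal{O}(m^5\log(1/\tau_F))$ calls, and Dadush, Végh, and Zambelli [6] lowered the exponent to three.

When $F$ is thin or empty, the useful output is a certificate. Call a finite set $S$ of non-zero vectors an *$\epsilon$-certificate* if there are weights $x_a\ge0$, not all zero, such that

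$$\Big\|\sum_{a\in S}x_aa\Big\|\le\epsilon\sum_{a\in S}x_a\|a\|. \tag{2}$$

If $S$ consists of cuts, then (2) implies $\tau_F\le\epsilon$. In column generation the cuts are columns and (2) is the primal solution, so the cuts themselves are needed. By Carathéodory's theorem, $m+1$ of them suffice at the end. We ask how many must be held along the way.

A *$K$-cut algorithm* maintains a set of earlier oracle answers, called its *bundle*. Before each call the bundle has at most $K-1$ members, and the answer is then added to it. A deleted cut re-enters the bundle only if the oracle returns it again. The algorithm finishes when a query is accepted or the bundle is an $\epsilon$-certificate. Its other memory and its computation are unrestricted.

Two regimes are classical. With $K=m+1$, as in Wolfe's algorithm [20] and the pivoting algorithms of Bárány and Onn [3], $\mathcal{O}(1/\epsilon^2)$ calls suffice. Vaidya's volumetric method [19] has logarithmic dependence on the accuracy and holds $\mathcal{O}(n)$ constraints in $\mathbb{R}^n$. Anstreicher [1] reduced this number to $25n$, the smallest explicit bound known to us. The ellipsoid method, the method of simplices [21], and the rescaled perceptron algorithms merge their cuts into a matrix. Certificates for such methods are recovered from the history of the run [16].

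Our main contribution is to locate the boundary between the two regimes for every $m\ge2$.

| Number of cuts | Worst-case number of oracle calls |
|---|---|
| $m+1\le K\le2m-2$ | between $\Omega(1/\epsilon)$ and $\mathcal{O}(1/\epsilon^2)$ |
| $K\ge2m-1$ | $\mathcal{O}(m^4\log(m/\epsilon))$ |

The lower bound holds for all rules for choosing queries, rescaling the space, and deleting cuts. It uses the oracle's freedom to choose among violated cuts in view of the current bundle. It differs from the memory lower bounds in [13, 22], which limit the total number of bits stored.

The threshold also appears in exact problems. Suppose that vectors are attached to the vertices of a graph described by circuits. Suppose also that every independent set with fewer than $K$ vertices can be extended into any prescribed halfspace through the origin. We show that finding an independent set whose convex hull contains the origin is PLS-complete for $m+1\le K\le2m-2$, and takes polynomial time for $K\ge2m-1$.

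As a further application, consider $2m$ sets of integer vectors, each of which positively spans $\mathbb{R}^m$. We find a positively spanning choice of at most one vector per set in deterministic polynomial time. The number $2m$ is optimal, and the sets may be replaced by a matroid.

The related colorful Carathéodory problem [2] with $m+1$ colors was recently solved by a Las Vegas polynomial-time algorithm [24]. Algorithms that use more colors appear in [8, 14, 23]. Our algorithm needs $2m-1$ colors for that problem, but it is deterministic and applies in the matroid setting of Kalai and Meshulam [10].

The algorithm divides its weighted cuts into two groups. A *basis* of $m-1$ cuts defines the rescaling, and at most $m$ other cuts record the perceptron updates. When one of the latter becomes long in the rescaled space, it is exchanged into the basis and a determinant doubles. A small reward in the potential function makes every update count before such an exchange occurs. The reward is linear in the non-basic weights, so a Carathéodory reduction can delete a cut without losing progress.

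Several ingredients have precedents. Rescaling along a heavily weighted cut is the idea of [18]. The division into a basis and a Carathéodory set follows Naszódi's proof of the quantitative Helly theorem [15]. Determinant-increasing exchanges appear in Knuth [12], and the potential function is in the tradition of Karmarkar [11].

We leave three matters open. The factor $m^4$ is much larger than the factor $m$ attainable with more cuts [19, 25]. The exact rate for $K\le2m-2$ is not determined. Finally, our hard system has $\Theta(m/\epsilon)$ inequalities, so it gives no exponential lower bound for linear programs of polynomial size.

## 2 The case of $2m-1$ cuts

**Assumption 1**

(i) $m\ge2$ and $0<\epsilon\le1$.

(ii) Given $y\in\mathbb{R}^m\setminus\{0\}$, an oracle either accepts $y$ or returns a non-zero vector $a$ with $\langle a,y\rangle\le0$.

We do not require the answers to be consistent with a cone. They may depend on the bundle and on the whole history. Put

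$$d:=m-1,\qquad \eta:=\frac1{6m},\qquad t:=\frac1{24m^2},\qquad \delta:=\frac{\epsilon}{4m},\qquad \rho:=\frac{4m^2}{\epsilon}.$$

Let $a_0$ be the answer to an arbitrary first query, scaled so that $\|a_0\|_\infty=1$. Number the coordinates so that its last entry is $\pm1$. Define

$$f_i:=a_0+\delta e_i\quad(i=1,\dots,d),\qquad f_m:=a_0-\delta(e_1+\dots+e_d),\qquad g:=ma_0.$$

A *generator* is one of $f_1,\dots,f_m$ or a later oracle answer. The *source* of each $f_i$ is $a_0$, and every other generator is its own source.

The algorithm maintains *basic columns* $b_1,\dots,b_d$ and *non-basic columns* $c_1,\dots,c_n$. Each column is a positive multiple of a generator, and

$$b_1+\dots+b_d+c_1+\dots+c_n=g. \tag{3}$$

The bundle consists of the sources of the columns, together with the answer currently being processed. The rescaling matrix is $B:=\begin{bmatrix}b_1&\cdots&b_d&g\end{bmatrix}$. It defines coordinates $\alpha(v)\in\mathbb{R}^d$ and $\gamma(v)\in\mathbb{R}$ through

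$$v=\sum_{i=1}^d\alpha_i(v)\,b_i+\gamma(v)\,g.$$

For each $j$ choose an index $i(j)$ that maximizes $|\alpha_i(c_j)|$, and let

$$\psi_i:=\sum_{j:\,i(j)=i}|\alpha_i(c_j)|,\qquad \psi:=\sum_{i=1}^d\psi_i=\sum_{j=1}^n\|\alpha(c_j)\|_\infty.$$

These quantities always refer to the current columns. The algorithm halts whenever the oracle accepts a query.

**Basis Rescaled Perceptron Algorithm**

1. Let $b_i:=f_i$ for $i=1,\dots,d$; $\;c_1:=f_m$; $\;n:=1$.

2. If some column has norm at least $\rho$, then HALT.

3. (Rescaling Phase) If $\psi\ge2m$:
   - Choose $i,j$ with $|\alpha_i(c_j)|\ge2$ and interchange $b_i$ and $c_j$.
   - Go to Step 2.

4. (Reduction Phase) If $n=m$:
   - Find $\theta\in\mathbb{R}^m\setminus\{0\}$ with $\sum_j\theta_j\alpha(c_j)=0$.
   - Let $\kappa:=\sum_j\theta_j\gamma(c_j)$ and $\xi:=\sum_j\theta_j\|\alpha(c_j)\|_\infty$. Choose the sign of $\theta$ so that $\eta\xi\ge d\kappa$.
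   - Let $s>0$ be the smallest number such that $1+s\theta_j=0$ for some $j$, or $\psi+s\xi=2m$, or $1+s\kappa=0$.
   - If $1+s\kappa=0$, then HALT.
   - Replace each $c_j$ by $(1+s\theta_j)c_j$ and delete zero columns.
   - Divide all columns by $1+s\kappa$ and go to Step 2.

5. (Perceptron Phase)
   - Query the point $y$ defined by $\langle b_i,y\rangle=1-\eta\psi_i$ for $i=1,\dots,d$ and $\langle g,y\rangle=d$. Let $a$ be the answer.
   - If $\alpha(a)=0$, then HALT. Otherwise multiply $a$ by a positive scalar so that $\|\alpha(a)\|_\infty=t$.
   - Let $\bar\alpha:=\alpha(a)$ and $\bar\gamma:=\gamma(a)$. If $1+\bar\gamma\le0$, then HALT.
   - Replace each $b_i$ by $(1-\bar\alpha_i)b_i$ and append $a$ as a non-basic column.
   - Divide all columns by $1+\bar\gamma$ and go to Step 2.

The vector $g$ is not a column and never changes. It can be recovered from (3), so the state of the algorithm consists of its bundle and $\mathcal{O}(m)$ further numbers.

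**Theorem 1** *Suppose Assumption 1 holds. Then the basis rescaled perceptron algorithm is a $(2m-1)$-cut algorithm. It finishes after at most*

$$576\,m^4\log\left(\frac{16m^3}{\epsilon^2}\right)+2=\mathcal{O}\left(m^4\log\frac m\epsilon\right)$$

*oracle calls. In particular, given a separation oracle for a cone $F$ with $\tau_F>\epsilon$, it finds a point in $F$.*

*If $\epsilon$ and all oracle answers are rational with bit length at most $L$, then a rounded version has the same properties with at most twice this number of calls, and runs in time polynomial in $m$ and $L$.*

The proof relies on the potential function

$$\Phi:=\log|\det B|+\eta\min\{\psi,3m\}$$

and on three lemmas. The first shows that the algorithm is well defined and that its output is correct. The second shows that the potential increases. The third bounds the total increase.

**Lemma 1** *Whenever the algorithm reaches Step 2, equation (3) holds, $B$ is non-singular, $n\le m$, and no column is a multiple of $g$. The bundle has at most $2m-2$ members before each query. If the algorithm executes HALT, then its bundle is an $\epsilon$-certificate.*

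**Proof:** The first assertion holds after Step 1, where $|\det B|=m\delta^d$. We check that each phase is well defined and preserves it.

In Step 3, the inequalities $\psi\ge2m$ and $n\le m$ give an entry $|\alpha_i(c_j)|\ge2$. The interchange preserves (3) and multiplies $|\det B|$ by $|\alpha_i(c_j)|$.

In Step 4, the vector $\theta$ exists because $m$ vectors in $\mathbb{R}^d$ are linearly dependent. Either $\theta$ has a negative entry, or else $\xi>0$ because every $\alpha(c_j)$ is non-zero. Hence $s$ exists. Since $\sum_j\theta_jc_j=\kappa g$, the columns sum to $(1+s\kappa)g$ before the division.

In Step 5 we have $n\le d$, and $y\ne0$ because $\langle g,y\rangle=d$. Thus there are at most $2d=2m-2$ columns before the query. The factors $1-\bar\alpha_i$ are positive, and the columns sum to $(1+\bar\gamma)g$ before the division. The new column is not a multiple of $g$ because $\bar\alpha\neq0$.

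Now suppose the algorithm executes HALT. We claim that there are generators $v_k$ with sources in the bundle, and weights $x_k\ge0$ not all zero, such that

$$\Big\|\sum_kx_kv_k\Big\|\le\frac\epsilon4\max_k x_k\|v_k\|. \tag{4}$$

In Step 2 this follows from (3), because $\|g\|\le m^2=\epsilon\rho/4$. In Step 4 the columns $b_i$ and $(1+s\theta_j)c_j$ sum to zero.

In Step 5 we obtain a non-trivial non-negative combination of generators equal to $\lambda g$ with $\lambda\le0$. If $\alpha(a)=0$, this combination is $a$ itself, since $d\gamma(a)=\langle a,y\rangle\le0$. Otherwise it is $\sum_i(1-\bar\alpha_i)b_i+\sum_jc_j+a$. Adding $|\lambda|$ times (3) gives a combination equal to zero. This proves the claim.

Let $u_k$ be the source of $v_k$ and let $T:=\sum_kx_k\|u_k\|$. By the choice of $\delta$ we have $\|v_k-u_k\|\le(\epsilon/4)\|u_k\|$. In particular $x_k\|v_k\|\le2T$, and (4) gives

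$$\Big\|\sum_kx_ku_k\Big\|\le\frac{\epsilon T}{2}+\frac{\epsilon T}{4}\le\epsilon T.$$

So (2) holds. ■

**Lemma 2** *A rescaling phase increases $\Phi$ by at least $1/6$. A completed reduction phase does not decrease $\Phi$. A completed perceptron phase increases $\Phi$ by at least $1/(576m^3)$.*

**Proof:** A rescaling phase at least doubles $|\det B|$, and the second term of $\Phi$ always lies in $[0,1/2]$. The gain is therefore at least $\log2-1/2>1/6$.

For the other two phases, note the effect of dividing all columns by $\lambda>0$. It multiplies $\det B$ by $\lambda^{-d}$ and leaves every $\alpha(c_j)$ unchanged.

A reduction phase thus changes $\psi<2m$ to $\psi+s\xi\le2m$. The change in $\Phi$ is

$$-d\log(1+s\kappa)+\eta s\xi\;\ge\;s(\eta\xi-d\kappa)\;\ge\;0.$$

A perceptron phase divides the $i$th coordinate of each non-basic column, including the new one, by $1-\bar\alpha_i$. Let $\psi_+$ be the new value of $\psi$. Then $\psi_+\le(2m+t)/(1-t)\le3m$, so the truncation in $\Phi$ is inactive both before and after the phase.

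To bound $\psi_+$ from below, use the coordinate $i(j)$ of each old column $c_j$ and a largest coordinate of $\bar\alpha$. This gives

$$\psi_+\ge\sum_{i=1}^d\frac{\psi_i}{1-\bar\alpha_i}+\frac{t}{1+t}\ge\psi+\sum_{i=1}^d\psi_i\bar\alpha_i+\frac t2. \tag{5}$$

Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the change in $\log|\det B|$ satisfies

$$\sum_{i=1}^d\log(1-\bar\alpha_i)-d\log(1+\bar\gamma)\ge-\sum_{i=1}^d\bar\alpha_i-dt^2-d\bar\gamma. \tag{6}$$

The query point was chosen so that

$$\sum_{i=1}^d(1-\eta\psi_i)\bar\alpha_i+d\bar\gamma=\langle a,y\rangle\le0.$$

Hence (5) and (6) show that $\Phi$ increases by at least

$$-\langle a,y\rangle+\frac{\eta t}{2}-mt^2\ge\frac1{288m^3}-\frac1{576m^3}=\frac1{576m^3}.\qquad■$$

**Lemma 3** *Let $\Phi_0$ be the potential after Step 1 and let $\Lambda:=m\log(16m^3/\epsilon^2)$. If all columns have norm less than $\rho$, then $\Phi\le\Phi_0+\Lambda$.*

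**Proof:** We have $\Phi_0\ge\log m+d\log\delta$ and $\|g\|\le m^{3/2}$. Hadamard's inequality gives $\Phi\le d\log\rho+\log\|g\|+1/2$. Therefore

$$\Phi-\Phi_0\le d\log\frac\rho\delta+\frac{1+\log m}{2}\le m\log\frac\rho\delta=\Lambda.\qquad■$$

**Proof of Theorem 1:** Every phase starts in a state to which Lemma 3 applies. By Lemma 2 there are at most $576m^3\Lambda+1$ perceptron phases and at most $6\Lambda+1$ rescaling phases. A completed reduction phase ends with $n<m$ or $\psi=2m$, so two reduction phases are never consecutive. Hence the algorithm halts. Counting the initial query and applying Lemma 1 proves the first part.

For the second part, insert the following rounding step after each rescaling or perceptron phase, unless some column already has norm at least $\rho$. Write $c_j=x_jv_j$, where $v_j$ is a generator, and round $x_j$ up to a multiple $\tilde x_j$ of $2^{-p}$. Let $r:=\sum_j(\tilde x_j-x_j)v_j$ and compute $\alpha(r)$ and $\gamma(r)$. Replace each $c_j$ by $\tilde x_jv_j$ and each $b_i$ by $(1-\alpha_i(r))b_i$. Then divide all columns by $1+\gamma(r)$, which restores (3).

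Before rounding, all columns have norm less than $\rho$. Inductively $\Phi\ge\Phi_0$, so $|\det B|\ge e^{-1/2}m\delta^d$. Cramer's rule then gives $\|B^{-1}\|\le(m/\epsilon)^{\mathcal{O}(m)}$. It follows that $\alpha(r)$, $\gamma(r)$, and the changes in the vectors $\alpha(c_j)$ have magnitude at most

$$2^{-p+\mathcal{O}(L)}(m/\epsilon)^{\mathcal{O}(m)}.$$

For a suitable $p=\mathcal{O}(L+m\log(m/\epsilon))$, all multipliers remain positive and $\Phi$ decreases by at most $1/(1152m^3)$. This is at most half the gain of the preceding phase. Thus $\Phi\ge\Phi_0$ persists, and the bounds on the numbers of phases at most double.

Just before the final division, the non-basic weights $\tilde x_j$ have polynomial bit length. The basic weights $w_i$ and the divisor $\lambda$ solve the non-singular system

$$\sum_{i=1}^dw_iv_i'-\lambda g=-\sum_j\tilde x_jv_j,$$

where $v_i'$ is the generator of $b_i$. Thus the bit length of every rounded state is bounded by a fixed polynomial in $m$ and $L$. At most two phases occur between roundings, and each consists of rational linear algebra. So the total running time is polynomial. ■

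## 3 The case of fewer cuts

We first recall why $m+1$ cuts suffice for $\lceil1/\epsilon^2\rceil$ calls. After $k$ calls, the classical perceptron iterate $y_k$ is a sum of $k$ unit cuts and satisfies $\|y_k\|\le\sqrt k$. Maintain $y_k$ as a non-negative combination of normalized bundle members with total weight at least $k$.

Whenever the bundle has $m+1$ members, move the weights along a linear dependency in a direction that does not decrease their sum. Either some weight reaches zero and its cut can be deleted, or the dependency is non-negative and is itself a certificate. If the algorithm has not already finished, (2) holds as soon as $y_k=0$ or $k\ge1/\epsilon^2$.

We now show that polynomial dependence on $1/\epsilon$ is unavoidable for all $K\le2m-2$. For $h>0$, $j\in\{1,\dots,d\}$, $\sigma\in\{-1,1\}$, and $s\in\mathbb{Z}$, define

$$a_h(j,\sigma,s):=2\sigma e_j-h(2s-1)e_m.$$

We call $j$ the *coordinate* of this vector. These vectors come in opposite pairs:

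$$a_h(j,\sigma,s+1)=-a_h(j,-\sigma,-s). \tag{7}$$

We say that $a_h(j,1,s)$ and $a_h(j,-1,s')$ *conflict* if $s+s'\ge1$.

**Resisting Oracle**

1. Choose $j$ such that at most one member of the bundle has coordinate $j$.
2. Let $a_h(j,\sigma,s)$ be that member. If there is none, let $\sigma:=1$ and $s:=0$.
3. Return one of $a_h(j,\sigma,s+1)$ and $a_h(j,-\sigma,-s)$ that has non-positive inner product with the query.

Step 1 is possible whenever the bundle has at most $2d-1=2m-3$ members. Step 3 is possible by (7).

**Theorem 2** *Assume $m\ge2$, $K\le2m-2$, and $0<\epsilon\le1/6$. Against the resisting oracle with $h=6\epsilon$, no $K$-cut algorithm, deterministic or randomized, finishes within $1/(6\epsilon)$ calls. During these calls the oracle returns violated inequalities of a fixed infeasible system of $\mathcal{O}(m/\epsilon)$ strict linear inequalities.*

The proof uses the following observation, which we need again in Section 4.

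**Lemma 4** *Let $S$ be a finite set of vectors $a_h(j,\sigma,s)$, no two of which conflict. Suppose that $T_1,\dots,T_d\ge0$ and that $|s|\le T_j$ for each member with coordinate $j$. Then there is $z\in\mathbb{Z}^d$ with $|z_j|\le T_j$ such that*

$$\langle a,(hz,1)\rangle\ge h\quad\text{for all }a\in S.$$

**Proof:** The inner product of $a_h(j,\sigma,s)$ with $(hz,1)$ is $h(2\sigma z_j-2s+1)$. It is at least $h$ when $\sigma z_j\ge s$. Thus members with $\sigma=1$ impose lower bounds $z_j\ge s$, and members with $\sigma=-1$ impose upper bounds $z_j\le-s$.

The absence of conflicts says that no lower bound on $z_j$ exceeds an upper bound on $z_j$. Take for $z_j$ the integer of smallest absolute value that satisfies these bounds. ■

**Proof of Theorem 2:** The answer of the oracle does not conflict with the only possible bundle member that has the same coordinate. By induction, the bundle never contains a conflict.

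Consider the bundle after $T\le1/h$ calls, of which $T_j$ were answered with coordinate $j$. Each answer increases the largest value of $|s|$ used in its coordinate by at most one. So Lemma 4 applies with these values $T_j$.

The resulting point $\hat z:=(hz,1)$ satisfies $\|\hat z\|^2\le1+h^2T^2\le2$. Each member $a$ of the bundle satisfies $\|a\|^2\le4+h^2(2T+1)^2\le13$. Hence for all non-zero $x\ge0$,

$$\Big\|\sum_ax_aa\Big\|\ge\frac{1}{\|\hat z\|}\sum_ax_a\langle a,\hat z\rangle\ge\frac{h}{\sqrt{26}}\sum_ax_a\|a\|>\epsilon\sum_ax_a\|a\|.$$

Thus the bundle is not an $\epsilon$-certificate. The oracle never accepts, so the algorithm has not finished. The argument applies to every outcome of the algorithm's random choices.

Finally, all answers belong to the system $\langle a_h(j,\sigma,s),y\rangle>0$ with $|s|\le1/h$. This system is infeasible by (7). ■

## 4 Exact version for finite systems

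The oracle in Assumption 1 may depend on the bundle. We can therefore use it to impose combinatorial restrictions on the cuts that are held together.

**Assumption 2**

(i) $m\ge2$ and $V$ is a finite set. Each $v\in V$ carries a vector $a_v\in\mathbb{Z}^m\setminus\{0\}$ with $\|a_v\|_\infty\le2^L$, where $L$ is known.

(ii) $\mathcal{I}$ is a family of subsets of $V$ that contains $\emptyset$ and is closed under taking subsets.

(iii) There is an *extension oracle of order $K$*. Given $I\in\mathcal{I}$ with $|I|\le K-1$ and $y\in\mathbb{Z}^m\setminus\{0\}$, it returns $v$ and $a_v$ such that $I\cup\{v\}\in\mathcal{I}$ and $\langle a_v,y\rangle\le0$.

Write $a(I):=\{a_v:v\in I\}$.

**Theorem 3** *Suppose Assumption 2 holds with $K\ge2m-1$. Then a set $I\in\mathcal{I}$ with $|I|\le2m-1$ and $0\in\operatorname{conv}a(I)$ can be found deterministically with $\mathcal{O}(m^5(L+\log m))$ oracle calls. The remaining work is polynomial in $m$, $L$, and the encoding length of an element of $V$.*

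**Proof:** Run the rounded algorithm of Theorem 1 with $\epsilon:=(m2^L)^{-(m+2)}$, scaling each query to be integral. Let each column remember the element of $V$ that supplied its source. By Assumption 2(ii) and (iii), these elements always form a member of $\mathcal{I}$. We obtain $I\in\mathcal{I}$ such that $a(I)$ is an $\epsilon$-certificate.

Suppose $0\notin\operatorname{conv}a(I)$. Then the system $\langle a_v,y\rangle\ge1$, $v\in I$, is feasible. By Cramer's rule it has a solution with $\|y\|_\infty\le(m2^L)^m$. For every non-zero $x\ge0$ we get

$$\Big\|\sum_vx_va_v\Big\|\ge\frac{\sum_vx_v}{\|y\|}\ge(m2^L)^{-(m+1)}\sum_vx_v\|a_v\|.$$

This contradicts (2). ■

**Corollary 1** *Let $V$ be an explicitly given list of non-zero integer vectors in $\mathbb{R}^m$, where $m\ge2$. Let $M$ be a matroid on $V$ given by an independence oracle. The following tasks take deterministic polynomial time.*

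*(a) If $\{v:\langle a_v,y\rangle\le0\}$ has rank at least $2m-1$ in $M$ for every $y\ne0$, find an independent set whose convex hull contains the origin.*

*(b) If $\{v:\langle a_v,y\rangle<0\}$ has rank at least $2m$ in $M$ for every $y\neq0$, find an independent set that positively spans $\mathbb{R}^m$.*

**Proof:** In (a), the augmentation property of matroids gives an extension oracle of order $2m-1$, implemented by scanning $V$. Apply Theorem 3.

For (b), maintain an independent set $J$ whose positive span is a subspace $W$, with $|J|\le2\dim W$. Start with $J=\emptyset$. If $m':=m-\dim W$ is positive, compute from $a(J)$ an integer $m'\times m$ matrix $Q$ with kernel $W$. Consider the non-zero vectors $Qa_v$ and the family of sets $I$ such that $I\cup J$ is independent.

If $|I|\le2m'-1$, then $|I\cup J|\le2m-1$. Hence the hypothesis, applied to $Q^{\mathrm T}y$, gives an extension oracle of order $2m'$ for this family. We can therefore find such a set $I$ with $0\in\operatorname{conv}Qa(I)$. For $m'\ge2$ use Theorem 3, and for $m'=1$ use the two queries $y=\pm1$.

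By linear programming, make $I$ inclusion-minimal. Then $Qa(I)$ consists of $k+1$ vectors that positively span a subspace of dimension $k$, for some $k\ge1$. Thus $J\cup I$ positively spans a subspace of dimension $\dim W+k$, and

$$|J\cup I|\le2\dim W+k+1\le2(\dim W+k).$$

Replace $J$ by $J\cup I$ and repeat, at most $m$ times. Each $Q$ is computed directly from input vectors, so bit lengths remain polynomial. ■

For a partition matroid with $2m$ positively spanning classes, part (b) is an algorithmic form of the colorful Steinitz theorem. Its rank condition cannot be weakened, even for existence. To see this, take $2m-1$ copies of each vector $\pm e_i$ and the uniform matroid of rank $2m-1$.

Our last result shows that the threshold persists when an algorithm can inspect the oracle's description and keep every answer.

Fix $m$ and $K$. An instance of the search problem $\mathrm{IC}(m,K)$ consists of three Boolean circuits. The first specifies non-zero integer vectors $a_v$ for $v\in V=\{0,1\}^\ell$, with entries bounded by $2^L$. The second specifies a simple graph on $V$, whose independent sets form $\mathcal{I}$. The third is a purported extension oracle of order $K$. It accepts queries of bit length up to a fixed polynomial in $L$, chosen large enough for Theorem 3 and for the local search below.

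A solution is an independent set $I$ with $|I|\le K$ and $0\in\operatorname{conv}a(I)$, or an input on which the third circuit violates Assumption 2(iii).

**Theorem 4** *Assume $m\ge2$. The problem $\mathrm{IC}(m,K)$ is solvable in deterministic polynomial time if $K\ge2m-1$. It is PLS-complete if $m+1\le K\le2m-2$.*

**Proof:** The first assertion follows from Theorem 3, because every answer of the third circuit can be checked.

Membership in PLS for $K\ge m+1$ follows from Bárány's descent argument [2]. Start with the answer to any query at $I=\emptyset$. Given a non-empty independent set $I$, let $y$ be the point of $\operatorname{conv}a(I)$ nearest to the origin.

If $y\ne0$, then $y$ lies in the convex hull of at most $m$ members of $a(I)$. Keep those members and extend them using an integral multiple of $y$. Either the circuit fails, or the distance to the origin strictly decreases. The squared distances are rationals of polynomial bit length, so this is a polynomial local search.

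For hardness, we use the following standard PLS-complete problem [9]. Given circuits $S:\{0,1\}^q\to\{0,1\}^q$ and $P:\{0,1\}^q\to\{0,\dots,2^q-1\}$, find a *sink*, that is, a string $w$ with $P(S(w))\le P(w)$. We may assume that the zero string $\mathbf 0$ is not a sink.

The vertices of our graph are the tuples $(j,\sigma,s,w)$ with $1\le j\le d$, $\sigma=\pm1$, and $|s|\le2^q$, such that $s\le P(w)$ or $w$ is a sink. Such a vertex has *label* $w$ and carries the vector $a_1(j,\sigma,s)$. Strings that encode no such tuple are treated as copies of $(1,1,0,\mathbf 0)$. Two vertices are adjacent if their vectors conflict and neither label is a sink.

We define the extension circuit on an independent set $I$ with $|I|\le K-1\le2d-1$. In each case we exhibit two vertices with opposite vectors, either of which can be added to $I$. The circuit returns one whose vector is non-positive on the query.

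If some label $w$ in $I$ is a sink, use the isolated vertices $(1,1,1,w)$ and $(1,-1,0,w)$.

Otherwise choose a coordinate $j$ that occurs at most once in $I$. Let $(j,\sigma,s,w)$ be the vertex of $I$ with that coordinate, or $(j,1,0,\mathbf 0)$ if there is none. With $s_+:=\max\{s,0\}$, use

$$(j,\sigma,s_++1,S(w))\qquad\text{and}\qquad(j,-\sigma,-s_+,w).$$

Since $w$ is not a sink, we have $s_++1\le P(w)+1\le P(S(w))$. Also $-s_+\le0\le P(w)$. Hence both tuples are vertices. Their vectors are opposite by (7), and neither conflicts with a member of $I$.

The extension circuit therefore never fails. By Lemma 4, an independent set without a sink label has all its vectors in an open halfspace through the origin. Consequently every solution of the constructed instance contains a sink among its labels. ■
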